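# Inexact Levenberg–Marquardt methods under Hölder metric subregularity of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inexact Levenberg–Marquardt (LM) methods near a possibly nonisolated zero at which the mapping is Hölder metrically subregular of order $\delta$ and has a $\nu$-Hölder Jacobian. The local theory based on these two conditions has required $\delta>1/(1+\nu)$, which excludes every isolated singular zero. We remove this restriction by adding a probing step to the ILLM method of Symoens, Rahimi and Ahookhosh. For $\delta>1/(1+\nu)$, probing is never invoked and convergence is superlinear. For $\delta=1/(1+\nu)$, convergence is linear. For $\delta<1/(1+\nu)$, a residual $\epsilon$ is reached in $\mathcal O(\epsilon^{-\kappa(1/(1+\nu)-\delta)})$ evaluations, where $\kappa$ is the nullity of the Jacobian at the zero. Neither $\delta$ nor $\kappa$ is an input. A matrix-free randomized variant has the same expected cost. Finally, we prove that no deterministic or randomized method can improve the last two rates.

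**Keywords.** Singular nonlinear equations, inexact Levenberg–Marquardt method, Hölder metric subregularity, local convergence, lower complexity bounds.

**Mathematics Subject Classification.** 65H10, 65K05, 65Y20, 90C30.

## 1 Introduction

We are concerned with the nonlinear system
$$F(x)=0, \tag{1.1}$$
for a $C^1$ mapping $F:\mathbb R^m\to\mathbb R^n$ with Jacobian $J(x)\in\mathbb R^{n\times m}$ and zero set $\Omega\neq\emptyset$. LM methods approach (1.1) through the merit function $\psi:=\frac12\|F\|^2$. Given $\tau\in[0,1)$, we call $d$ an *inexact LM (ILM) direction at $y$ with parameter $\mu$* if
$$\big\|(J(y)^TJ(y)+\mu I)d+J(y)^TF(y)\big\|\le\tau\mu\|d\|. \tag{1.2}$$
The ILLM method of Symoens, Rahimi and Ahookhosh [11] moves from $x_k$ by an ILM direction with the parameter proposed in [1],
$$\mu_k:=\xi_k\|F(x_k)\|^\eta+\omega_k\|J(x_k)^TF(x_k)\|^\eta. \tag{1.3}$$
Here $\xi_k\in[\xi_{\min},\xi_{\max}]$ and $\omega_k\in[\omega_{\min},\omega_{\max}]$ are nonnegative, and $\xi_{\min}+\omega_{\min}>0$.

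Its analysis near $x^*\in\Omega$ rests on Hölder metric subregularity of order $\delta\in(0,1]$ and on Hölder continuity of $J$ of order $\nu\in(0,1]$:
$$\beta\operatorname{dist}(x,\Omega)\le\|F(x)\|^\delta\qquad\forall x\in\mathbb B(x^*,r), \tag{1.4}$$
$$\|J(x)-J(y)\|\le L\|x-y\|^\nu\qquad\forall x,y\in\mathbb B(x^*,r). \tag{1.5}$$
Throughout, we write
$$\alpha:=\frac1{1+\nu},\qquad\gamma:=\alpha-\delta,\qquad\kappa:=\dim\ker J(x^*).$$

For $\delta=\nu=1$, quadratic convergence of LM methods goes back to [13, 5], and inexact steps were treated in [4]. Hölderian conditions were considered in [1, 12, 14]. The main local theorem of [11] proves superlinear convergence of ILLM when $\nu>(1-\delta)/\delta^2$, with a stronger requirement if $\xi_{\min}=0$. For $\nu=1$, this means $\delta>(\sqrt5-1)/2$. For proximal Newton-like methods, Lee and Wright [8] cover the whole range $\delta>\alpha$.

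To our knowledge, no local theorem for an LM method based on (1.4) and (1.5) alone reaches $\delta\le\alpha$. Yet every isolated zero with $\kappa\ge1$ lies in this range [1, Proposition 1]. Convergence is known there if the Łojasiewicz gradient inequality is also assumed [1, Theorem 2]. That inequality rules out nearby stationary points of $\psi$ outside $\Omega$. So do the nondegeneracy and Polyak–Łojasiewicz conditions under which optimal Gauss–Newton methods are identified in [15].

### 1.1 Motivating example: a smooth system on which ILLM stalls

The function $a(s):=e^{-1/s^2}(2+\sin s^{-3})$, with $a(0):=0$, is $C^\infty$ and has local minimizers $s_j\downarrow0$. Let
$$F(s,v):=\big(v(v-a(s)),\ \tfrac13a(s)v\big).$$
Since $F_1+3F_2=v^2$, we have $\Omega=\{v=0\}$, and (1.4)–(1.5) hold at the origin with $\nu=1$ and $\delta=\alpha=\frac12$. On the other hand,
$$2\psi(s,a(s)u)=a(s)^4u^2\big((u-1)^2+\tfrac19\big),$$
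and the factor depending on $u$ has a local minimum at $u=\frac56$. Hence the points $(s_j,\frac56a(s_j))\notin\Omega$ are local minimizers of $\psi$ and tend to the origin. At these points, $d=0$ is the only ILM direction with $\mu>0$. A theorem covering $\delta\le\alpha$ must therefore modify ILLM.

### 1.2 Contributions

**(i) Local convergence for every order.** We introduce ILMP, which takes the ILLM step when it passes an acceptance test and otherwise probes nearby points. Under (1.4)–(1.5) alone, it converges from a full neighborhood of $x^*$ for all $\delta,\nu\in(0,1]$, at the following rates (Theorem 1).

| Order | Evaluations to reach residual $\epsilon$ | Error after $N$ evaluations |
|---|---|---|
| $\delta>\alpha$ | $\mathcal O(\log\log(1/\epsilon))$ | superlinear |
| $\delta=\alpha$ | $\mathcal O(\log(1/\epsilon))$ | $\mathcal O(e^{-cN})$ |
| $\delta<\alpha$ | $\mathcal O(\epsilon^{-\kappa\gamma})$ | $\mathcal O(N^{-\delta/(\kappa\gamma)})$ |

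The last two rows are the main result, and their constants do not depend on $m$ or $n$. In the first row ILMP coincides with ILLM, so the theorem contains the local convergence result of [11].

**(ii) A matrix-free variant.** Probes can also be generated by adding Gaussian noise to the right-hand side of the LM system. The evaluation bounds then hold in expectation (Theorem 2).

**(iii) Matching lower bounds.** Up to constants, the last two rows are optimal among all deterministic and randomized methods that evaluate $F$ and $J$ (Theorem 3).

Several ingredients are borrowed. Separating the kernel from its complement is the Lyapunov–Schmidt reduction (see [6]), and Newton steps with a truncated singular value decomposition are studied in [16]. The exponent $\kappa\gamma$ is analogous to the near-optimality dimension of global optimization [9]. The perturbation in Section 4 is that of randomize-then-optimize sampling [2]. Hidden bumps, and nested random choices of them, are standard tools for lower bounds [10, 7].

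### 1.3 Organization

Section 2 collects notation and elementary estimates. Section 3 presents ILMP and its local analysis, and Section 4 treats the matrix-free variant. Section 5 contains the lower bounds. Section 6 concludes.

## 2 Preliminaries

Norms without a subscript are Euclidean or spectral, $\mathbb B(x,r)$ is a closed ball, and $A^\dagger$ is the pseudoinverse of $A$. The singular values of $J\in\mathbb R^{n\times m}$ are the square roots of the $m$ eigenvalues of $J^TJ$. An *evaluation* computes $F$ and $J$ at one point.

The letters $C,c$ denote positive constants, independent of the iteration, that may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$. A statement holds *near $x^*$* if it holds on some fixed ball around $x^*$.

Condition (1.5) gives
$$\|F(x)-F(y)-J(y)(x-y)\|\le L\|x-y\|^{1+\nu}\qquad\forall x,y\in\mathbb B(x^*,r). \tag{2.1}$$
Let $y,\bar x\in\mathbb B(x^*,r)$ with $\bar x\in\Omega$, and let $\mu>0$. Put $J:=J(y)$, $H:=J^TJ+\mu I$ and $e:=y-\bar x$. Then
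$$F(y)=Je+w,\qquad\|w\|\le L\|e\|^{1+\nu}. \tag{2.2}$$
Consequently,
$$Hd=-J^TF(y)+v\quad\Longrightarrow\quad e+d=H^{-1}(\mu e-J^Tw+v). \tag{2.3}$$
The singular value decomposition of $J$ shows that
$$\|H^{-1}\|\le\frac1\mu,\qquad\|JH^{-1}\|\le\frac1{2\sqrt\mu},\qquad0\preceq H^{-1}J^TJ\preceq I,\qquad0\preceq JH^{-1}J^T\preceq I. \tag{2.4}$$

We also use the classical Gaussian shift inequality: if $\zeta\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, then
$$\mathbb P(\|u+\zeta\|\le s)\ge\exp\big(-\tfrac12u^T\Sigma^{-1}u\big)\,\mathbb P(\|\zeta\|\le s). \tag{2.5}$$
Indeed, the ratio of the two densities at $v$ is $\exp(v^T\Sigma^{-1}u-\frac12u^T\Sigma^{-1}u)$, and one averages over $\pm v$.

## 3 Local convergence of an inexact Levenberg–Marquardt method with probing

The method compares two lengths. If $\|F(x_k)\|=f$, then a zero lies within distance $R=f^\delta/\beta$ of $x_k$. One ILM step achieves residual $f/2$ from any point whose distance to that zero is a small multiple of $h=f^\alpha$. When $R>h$, such a point has to be searched for. The Jacobian locates the zero in all but $\kappa$ directions, so about $(R/h)^\kappa$ attempts should suffice.

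> **Algorithm 1: ILMP (Inexact Levenberg–Marquardt method with Probing)**
>
> **Input:** $x_0$, $\nu$, $\tau\in[0,1)$, $\eta>0$, and the bounds on $\xi_k,\omega_k$.
>
> For $k=0,1,\dots$, while $F(x_k)\ne0$:
>
> 1. Set $f_k:=\|F(x_k)\|$, $h_k:=f_k^\alpha$ and $\theta_k:=1/\ln(1+1/f_k)$.
> 2. Set $y:=x_k$, and find an ILM direction $d$ at $y$ with the parameter (1.3).
> 3. Check whether
> $$\|y-x_k\|\le\theta_k^2,\qquad\|d\|\le h_k,\qquad\|F(y+d)\|\le f_k/2. \tag{3.1}$$
> 4. If (3.1) fails, let $y$ be the next probe, find an ILM direction $d$ at $y$ with parameter $h_k^{2\nu}$, and return to Step 3.
> 5. Set $x_{k+1}:=y+d$.

If the method stops at a zero, we continue the sequence constantly. In this section, the probes are generated as follows.

> **Algorithm 2: Lattice probing at iteration $k$**
>
> Let the $p\ge0$ columns of $V$ be orthonormal right singular vectors of $J(x_k)$ for all singular values below $\theta_k$. Set $P:=I-VV^T$ and $A:=J(x_k)P$.
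>
> In round $\ell=0,1,\dots$, generate one probe for each $i\in\{0,\dots,\ell\}$ and each $z\in\mathbb Z^p$ with $\|z\|_\infty\le2^{\ell-i}$:
>
> 1. Set $b:=2^{-i}h_k$, $y^0:=x_k+bVz$ and $j:=0$.
> 2. Find $s^j\in\operatorname{range}P$ with $\|s^j+A^\dagger F(y^j)\|\le b$.
> 3. If $\|s^j\|\le4b$, the probe is $y^j$. Otherwise set $y^{j+1}:=y^j+s^j$, increase $j$, and return to Step 2.

For $p=0$, we read $Vz=0$ and $P=I$. Since $A^TA\succeq\theta_k^2P$, the accuracy in Step 2 follows from the computable condition $\|A^T(As^j+F(y^j))\|\le\theta_k^2b$. Thus this system may also be solved iteratively.

**Assumption I.** The point $x^*\in\Omega$ satisfies, for some $\beta,L,r>0$:

- **(A1)** condition (1.4) with $\delta\in(0,1]$;
- **(A2)** condition (1.5) with $\nu\in(0,1]$.

**Remark 1.** We may assume $\beta\le1$. After shrinking $r$, there is $\sigma>0$ such that the $m-\kappa$ largest singular values of $J(x)$ are at least $\sigma$ on $\mathbb B(x^*,r)$. If $\kappa=0$, then (A1) holds with $\delta=1$, and we take this value. Thus $\delta\le\alpha$ implies $\kappa\ge1$. We define
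$$\lambda:=\frac{1-\tau}{2(1+L)(1+2L)},\qquad\bar\eta:=2(1+\nu)-\frac2{1+\nu},$$
$$\delta_1:=\min\{1,\,1+\nu-\eta/2\},\qquad\delta_*:=\min\{1+\eta,\,(1+\nu)\delta_1\}.$$
For $\eta\in(0,\bar\eta)$, we have $\delta_1>\alpha$ and $\delta_*>1$.

The first lemma describes one ILM step. Its first assertion is obtained as in [11, Lemma 2].

**Lemma 1.** Let (A2) hold, and use the notation of (2.2), with $t:=\|e\|$. If $d$ is an ILM direction at $y$ with parameter $\mu>0$, then:

**(a)** $\|d\|\le\big(t+Lt^{1+\nu}/\sqrt\mu\big)/(1-\tau)$.

**(b)** If $y+d\in\mathbb B(x^*,r)$, then
$$\|F(y+d)\|\le\|\mu JH^{-1}\|\,(t+\|d\|)+L\big(t^{1+\nu}+\|d\|^{1+\nu}\big).$$

**(c)** If $\mu=h^{2\nu}$, $t\le\lambda h$ and $\mathbb B(y,h)\subseteq\mathbb B(x^*,r)$, then $\|d\|\le h$ and $\|F(y+d)\|\le h^{1+\nu}/2$.

*Proof.* By (1.2) and (2.2), $d=H^{-1}(-J^TJe-J^Tw+v)$ with $\|v\|\le\tau\mu\|d\|$. The bounds (2.4) give (a). By (2.3),
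$$F(y)+Jd=JH^{-1}(\mu e+v)+(I-JH^{-1}J^T)w.$$
Together with (2.1) and (2.4), this gives (b).

For (c), put $c_0:=(1+L)/(1-\tau)\ge1$. Since $t\le h$, Assertion (a) yields $\|d\|\le c_0t\le h$. Since $\|\mu JH^{-1}\|\le h^\nu/2$, Assertion (b) yields
$$\|F(y+d)\|\le(1+2L)c_0h^\nu t\le h^{1+\nu}/2.\qquad\square$$

We next bound the cost and the length of an iteration when $\delta\le\alpha$.

**Proposition 1.** Let Assumption I hold with $\delta\le\alpha$. If $x_k\notin\Omega$ is near $x^*$, then iteration $k$ of ILMP with lattice probing ends after at most $Cf_k^{-\kappa\gamma}$ evaluations, and $\|x_{k+1}-x_k\|\le Cf_k^\delta$. The constant $C$ depends only on $\delta,\nu,\beta,L,\tau,\kappa$.

*Proof.* We omit the index of $f_k,h_k,\theta_k$, and we may assume $f\le1$. Put $R:=f^\delta/\beta\ge h$, and choose $\bar x\in\Omega$ with $\|x_k-\bar x\|\le R$. If the ILLM step is accepted, there is nothing to prove.

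Otherwise, let $i_0$ and $\ell_0$ be the least integers with
$$(7+\sqrt\kappa)\,2^{-i_0}\le\lambda,\qquad2^{\ell_0}\ge4^{i_0}R/h.$$
Set
$$c_1:=1+2\sqrt\kappa\,4^{i_0},\qquad B:=\mathbb B(x_k,9c_1R),\qquad q:=L(9c_1R)^\nu/\theta.$$
As $f\to0$, the number $\theta$ tends to zero more slowly than any power of $f$. Hence, for $x_k$ near $x^*$,
$$\mathbb B(x_k,10c_1R)\subseteq\mathbb B(x^*,r),\qquad9c_1R\le\theta^2,\qquad\theta\le\sigma,\qquad q\le\min\{\tfrac14,f^{\delta\nu/2}\}. \tag{3.2}$$
In particular, $p\le\kappa$. Let $G:=A^\dagger F$. Since $A^\dagger J(x_k)=P$ and $\|A^\dagger\|\le1/\theta$, integrating (1.5) along segments gives
$$\|G(u)-G(v)-P(u-v)\|\le q\|u-v\|\qquad\forall u,v\in B. \tag{3.3}$$

*Step 1: each probe in rounds $0,\dots,\ell_0$ lies in $B$ and has bounded cost.* For such a probe, $2^{-\ell_0}h\le b\le h$ and
$$\|y^0-x_k\|\le\sqrt\kappa\,2^{\ell_0}h\le(c_1-1)R.$$
Applying (3.3) to $y^0$ and $\bar x$ gives $\|s^0\|\le\frac54c_1R+b\le2c_1R$.

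Suppose that $\|s^j\|>4b$ and $y^j,y^{j+1}\in B$. Using $Ps^j=s^j$ and (3.3), we obtain
$$\|s^{j+1}\|\le b+\|G(y^j)+s^j\|+q\|s^j\|\le2b+q\|s^j\|\le\tfrac34\|s^j\|. \tag{3.4}$$
By induction, all points $y^j$ stay within $4\|s^0\|\le8c_1R$ of $y^0$, and hence in $B$. Iterating the middle bound in (3.4) gives $\|s^j\|\le q^j\|s^0\|+\frac83b$. Since $\gamma<1$, for small $f$ we also have
$$\|s^0\|/b\le C(R/h)^2=C\beta^{-2}f^{-2\gamma}\le f^{-2}.$$
By (3.2), the test $\|s^j\|\le4b$ is therefore met for some $j\le\lceil4/(\delta\nu)\rceil$.

*Step 2: some probe in round $\ell_0$ passes (3.1).* Take $i=i_0$, and let $z\in\mathbb Z^p$ be nearest to $V^T(\bar x-x_k)/b$. The latter vector has norm at most $2^{i_0}R/h\le2^{\ell_0-i_0}$, so the pair $(i_0,z)$ occurs in round $\ell_0$. Let $y$ be the resulting probe.

The corrections lie in $\operatorname{range}P$, so $\|V^T(y-\bar x)\|\le\sqrt\kappa\,b/2$. Moreover, $\|G(y)\|\le5b$ and $G(\bar x)=0$, so (3.3) gives
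$$\|P(y-\bar x)\|\le5b+\tfrac14\|y-\bar x\|.$$
Adding the two estimates yields
$$\|y-\bar x\|\le\tfrac43\big(5+\tfrac12\sqrt\kappa\big)b\le\lambda h.$$
Since $h^{1+\nu}=f$, Lemma 1(c) and (3.2) imply (3.1).

*Step 3: counting.* The iteration thus ends by round $\ell_0$, and $\|x_{k+1}-x_k\|\le9c_1R+h\le Cf^\delta$. The number of probes is at most
$$\sum_{\ell=0}^{\ell_0}\sum_{i=0}^{\ell}(2^{\ell-i+1}+1)^\kappa\le4\cdot3^\kappa2^{\kappa\ell_0}\le C(R/h)^\kappa=C\beta^{-\kappa}f^{-\kappa\gamma}.$$
By Step 1, each needs a bounded number of evaluations. $\square$

To show that probing is inactive for $\delta>\alpha$, we need a structural fact. For isolated zeros it follows from [1, Proposition 1]. For $\delta=1$, it reflects the description of the solution set in [3].

**Lemma 2.** Let Assumption I hold with $\delta>\alpha$. For $x$ near $x^*$:

**(a)** $\operatorname{dist}(x,\Omega)\le C\|F(x)\|$.

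**(b)** The $\kappa$ smallest singular values of $J(x)$ are at most $L\operatorname{dist}(x,\Omega)^\nu$.

*Proof.* Let $\Pi$ be the orthogonal projector onto $K:=\ker J(x^*)$, and put
$$\Phi(x):=J(x^*)^\dagger F(x)+\Pi(x-x^*).$$
Then $\Phi(x^*)=0$ and $\Phi'(x^*)=I$. Hence $\Phi$ has a local inverse, which is $2$-Lipschitz and has a $\nu$-Hölder derivative. For small $z\in K$, let $E(z):=F(\Phi^{-1}(z))$. We have $E(0)=0$ and $E'(0)=0$, and $E'$ is $\nu$-Hölder with some modulus $L'$. We claim that $E$ vanishes near $0$.

Let $\bar x$ be a zero nearest to $x=\Phi^{-1}(z)$. Then $\bar z:=\Phi(\bar x)$ lies in $K$, $E(\bar z)=0$, and
$$\|z-\bar z\|=\|\Pi(x-\bar x)\|\le\|E(z)\|^\delta/\beta.$$
Since $\delta(1+\nu)>1$, for small $z$ we get
$$\|E(z)-E'(z)(z-\bar z)\|\le L'\|z-\bar z\|^{1+\nu}\le\tfrac12\|E(z)\|.$$
Therefore $\|E'(z)^TE(z)\|\,\|z-\bar z\|\ge\frac12\|E(z)\|^2$, and $g:=\|E\|^\delta$ satisfies
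$$\|\nabla g(z)\|\ge\delta\beta/2\qquad\text{whenever }g(z)>0. \tag{3.5}$$

Choose $\rho>0$ so small that, for $\|z\|\le\rho$, both (3.5) and $g(z)\le(L'\rho^{1+\nu})^\delta\le\delta\beta\rho/8$ hold. Suppose that $g(z_0)>0$ with $\|z_0\|\le\rho/2$. The function $g(z)-\frac{\delta\beta}4\|z-z_0\|$ is positive at $z_0$ and nonpositive on the sphere $\|z\|=\rho$. At a maximizer $z_1$ over the ball, we thus have $g(z_1)>0$ and $\|\nabla g(z_1)\|\le\delta\beta/4$. This contradicts (3.5) and proves the claim.

For $x$ near $x^*$, the point $\Phi^{-1}(\Pi(x-x^*))$ is therefore a zero. Its distance to $x$ is at most $2\|J(x^*)^\dagger F(x)\|$, which gives (a). If $\bar x$ is a zero nearest to $x$, differentiating $E\equiv0$ shows that $J(\bar x)$ vanishes on the $\kappa$-dimensional space $\Phi'(\bar x)^{-1}K$. The min–max principle and (1.5) give (b). $\square$

For $\delta=1$ and exact steps, the order in the next result agrees with [1, Proposition 4]. The proof uses the singular value splitting of [5].

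**Proposition 2.** Let Assumption I hold with $\delta>\alpha$, and let $\eta\in(0,\bar\eta)$. Let $x_k\notin\Omega$ be near $x^*$, and put $t:=\operatorname{dist}(x_k,\Omega)$. Then $f_k\asymp t$, every ILLM step $d$ passes (3.1), and
$$\|d\|\le Ct^{\delta_1},\qquad\|F(x_k+d)\|\le Ct^{\delta_*}.$$

*Proof.* Lemma 2(a) and the local Lipschitz continuity of $F$ give $f_k\asymp t$. Using (2.2) with $y=x_k$ and a nearest zero,
$$t\,\|J^TF(x_k)\|\ge F(x_k)^TJe\ge f_k(f_k-Lt^{1+\nu})\ge f_k^2/2.$$
Thus $\|J^TF(x_k)\|\asymp t$ and $\mu_k\asymp t^\eta$. Lemma 1(a) gives the bound on $\|d\|$.

If $\sigma_i$ are the singular values of $J$, Lemma 2(b) and Remark 1 yield
$$\|\mu_kJH^{-1}\|=\max_i\frac{\mu_k\sigma_i}{\sigma_i^2+\mu_k}\le\max\{\mu_k/\sigma,\,Lt^\nu\}.$$
By Lemma 1(b) and $\delta_1\le1$,
$$\|F(x_k+d)\|\le C\big(t^{\eta+\delta_1}+t^{(1+\nu)\delta_1}\big).$$
We have $\eta+\delta_1\ge\delta_*$, because either $\delta_1=1$ or $\eta>2\nu$. This gives the second bound. Finally, $\delta_1>\alpha$ and $\delta_*>1$ imply (3.1) for small $t$. $\square$

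We can now state the main theorem. For $\epsilon\in(0,\frac12]$, let $N(\epsilon)$ be the number of evaluations made until $f_k\le\epsilon$. Let $\hat x_N$ be the current iterate after $N\ge1$ evaluations.

**Theorem 1 (Local convergence of ILMP).** Let Assumption I hold with arbitrary $\delta,\nu\in(0,1]$, and let $\tau\in[0,1)$ and $\eta\in(0,\bar\eta)$. There are $\bar r,C>0$ such that ILMP with lattice probing, started at any $x_0\in\mathbb B(x^*,\bar r)$, has the following properties.

**(a)** Every iteration ends, and $x_k$ converges to some $x_\infty\in\Omega$, with $\|x_k-x_\infty\|\le Cf_k^{\min\{\delta,\alpha\}}$.

**(b)** If $\delta>\alpha$, then ILMP coincides with ILLM, and
$$\operatorname{dist}(x_{k+1},\Omega)\le C\operatorname{dist}(x_k,\Omega)^{\delta_*}.$$
If also $\eta\le2\nu$, then $\|x_{k+1}-x_\infty\|\le C\|x_k-x_\infty\|^{\delta_*}$.

**(c)** If $\delta=\alpha$, then
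$$N(\epsilon)\le C\ln(1/\epsilon),\qquad\|\hat x_N-x_\infty\|\le Ce^{-N/C}.$$

**(d)** If $\delta<\alpha$, then
$$N(\epsilon)\le C\epsilon^{-\kappa\gamma},\qquad\|\hat x_N-x_\infty\|\le CN^{-\delta/(\kappa\gamma)}.$$

In (c) and (d), $C$ depends only on $\delta,\nu,\beta,L,\tau,\kappa$.

*Proof.* Put $\delta_0:=\min\{\delta,\alpha\}$. By Propositions 1 and 2, there is $r_1>0$ such that an iteration starting in $\mathbb B(x^*,r_1)$ ends, with
$$\|x_{k+1}-x_k\|\le Cf_k^{\delta_0},\qquad f_{k+1}\le f_k/2.$$
Choose $\bar r$ so small that $f_0\le\frac12$ and $\bar r+Cf_0^{\delta_0}/(1-2^{-\delta_0})\le r_1$ for all $x_0\in\mathbb B(x^*,\bar r)$. By induction, the iterates remain in $\mathbb B(x^*,r_1)$. Summing the step lengths from index $k$ onward proves (a).

The first part of (b) follows from Proposition 2 and Lemma 2(a). If $\eta\le2\nu$, then $\delta_1=1$ and $\|x_{j+1}-x_j\|\le Cf_j$. Hence
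$$\|x_{k+1}-x_\infty\|\le Cf_{k+1}\le C\operatorname{dist}(x_k,\Omega)^{\delta_*}\le C\|x_k-x_\infty\|^{\delta_*}.$$

For (c) and (d), let $W_k$ be the number of evaluations made by the end of iteration $k$. Proposition 1 and the inequalities $2^{k-j}f_k\le f_j\le\frac12$ for $j\le k$ give
$$W_k\le1+C\sum_{j=0}^kf_j^{-\kappa\gamma}\le\begin{cases}C\ln(1/f_k),&\gamma=0,\\ Cf_k^{-\kappa\gamma},&\gamma>0.\end{cases} \tag{3.6}$$
Taking the last $k$ with $f_k>\epsilon$, if there is one, bounds $N(\epsilon)$. If $\hat x_N=x_k\notin\Omega$, then $N\le W_k$. So (3.6) bounds $f_k$ in terms of $N$, and (a) gives the error estimates. $\square$

**Remark 2.** The hypotheses of [11, Theorem 1] imply $\delta>\alpha$. The order proved there is $\delta_2=\delta\min\{(1+\nu)\delta_1',\,\delta_1'+\eta/2\}>1$, for a certain $\delta_1'\le\delta_1$. It follows that $\eta<\bar\eta$ and $\delta_*\ge\delta_2/\delta$. Thus Assertions (a) and (b) contain that theorem, apart from its explicit constants.

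## 4 A matrix-free inexact Levenberg–Marquardt method

Lattice probing needs the small singular vectors of $J(x_k)$. We now replace it by a rule that only solves LM systems inexactly, and so needs only products with $J$ and $J^T$.

A *perturbed step of radius $\rho$ from $y$* draws independent standard Gaussian vectors $g\in\mathbb R^n$ and $g'\in\mathbb R^m$. It then moves to $y+s$, where $J=J(y)$ and
$$\big\|(J^TJ+\rho^{2\nu}I)s+J^TF(y)-\rho^{1+\nu}(J^Tg+\rho^\nu g')\big\|\le\rho^{1+3\nu}. \tag{4.1}$$
All choices left open by the method are assumed to be measurable functions of the draws made so far.

> **Algorithm 3: Gaussian probing at iteration $k$**
>
> Probe number $t=1,2,\dots$ uses fresh independent draws:
>
> 1. Draw $U$ uniformly from $(0,1)$. Draw $p$ and $T$ with $\mathbb P(p=j)=\mathbb P(T=j)=2^{-j}$ for $j\ge1$.
> 2. Set $\rho_j:=h_k\,(tU^2)^{(T-j)/(pT)}$ for $j=0,\dots,T$, and $y^0:=x_k$.
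> 3. For $j=0,\dots,T-1$, obtain $y^{j+1}$ by a perturbed step of radius $\rho_j$ from $y^j$. The probe is $y^T$.

The LM matrix damps the noise in the $m-\kappa$ regular directions. The next lemma shows that only the remaining directions affect the chance of landing near a given zero.

**Lemma 3.** Let (A2) hold. There are $c_2,\bar\rho>0$ with the following property. Suppose that $y,\bar x\in\mathbb B(x^*,r)$, $\bar x\in\Omega$, $\|y-\bar x\|\le\rho\le\bar\rho$ and $0<\rho^{1+\nu/2}\le\rho'\le\rho$. Then a perturbed step of radius $\rho$ satisfies
$$\mathbb P(\|y+s-\bar x\|\le\rho')\ge c_2(\rho'/\rho)^\kappa.$$

*Proof.* Put $\mu:=\rho^{2\nu}$, and let $s^*$ solve the system in (4.1) exactly. For small $\bar\rho$, we have $\|s-s^*\|\le\rho^{1+\nu}\le\rho'/2$. The vector $J^Tg+\rho^\nu g'$ has covariance $H$. By (2.3), $y+s^*-\bar x=u+\zeta$, where
$$u:=H^{-1}(\mu e-J^Tw),\qquad\zeta\sim\mathcal N(0,\Sigma),\qquad\Sigma:=\rho^{2+2\nu}H^{-1}.$$
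From (2.2) and (2.4),
$$\|H^{1/2}u\|\le\sqrt\mu\,\|e\|+\|w\|\le(1+L)\rho^{1+\nu},$$
so $u^T\Sigma^{-1}u\le(1+L)^2$. By (2.5), it remains to bound $\mathbb P(\|\zeta\|\le\rho'/2)$ from below.

In an eigenbasis of $H$, the coordinates of $\zeta$ are independent. Those for the $\kappa$ smallest eigenvalues have standard deviation at most $\rho$. This block has norm at most $\rho'/4$ with probability at least $c(\rho'/\rho)^\kappa$.

The other coordinates have standard deviation at most $\rho^{1+\nu}/\sigma$. By Markov's inequality, their block has norm above $\rho'/4$ with probability at most $16m\rho^\nu/\sigma^2$. This is at most $\frac12$ for small $\bar\rho$, and independence finishes the proof. $\square$

For $\delta>\alpha$, no probe is generated and Theorem 1(b) applies unchanged. The remaining cases are as follows.

**Theorem 2 (Complexity with Gaussian probing).** Let Assumption I hold with $\delta\le\alpha$. There are $\bar r,C>0$ such that ILMP with Gaussian probing, started at any $x_0\in\mathbb B(x^*,\bar r)$, converges almost surely to a point of $\Omega$, and
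$$\mathbb E\,N(\epsilon)\le\begin{cases}C\ln(1/\epsilon),&\delta=\alpha,\\ C\epsilon^{-\kappa\gamma},&\delta<\alpha.\end{cases}$$

*Proof.* By (3.1), $f_k\le2^{-k}f_0$ and $\|x_{k+1}-x_k\|\le\theta_k^2+h_k$. Since $\theta_k\le1/(\ln(1/f_0)+k\ln2)$, the sum of the step lengths has a deterministic bound that tends to zero with $f_0$. For small $\bar r$, all iterates are thus near $x^*$. They converge to a zero provided that every iteration ends.

Condition on the history before iteration $k$, and omit the index of $f_k,h_k,\theta_k$. Take $R$ and $\bar x$ as in Proposition 1. Put $M:=(R/h)^\kappa\ge1$, and fix an integer $T_0>2/(\delta\nu)$. For a probe with number $t\ge4M$, the event
$$p=\kappa,\qquad T=T_0,\qquad M\le tU^2\le4M$$
has probability $2^{-\kappa-T_0}\sqrt{M/t}$. On this event, for small $f$, we have $R\le\rho_0\le4R\le1$ and
$$\frac{\rho_{j+1}}{\rho_j}=\Big(\frac h{\rho_0}\Big)^{1/T_0}\in[f^{1/T_0},1],\qquad\rho_j^{\nu/2}\le(4R)^{\nu/2}\le\lambda f^{1/T_0}.$$

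Lemma 3 therefore applies with $\rho=\rho_j$ and $\rho'=\lambda\rho_{j+1}$ whenever $\|y^j-\bar x\|\le\rho_j$. This inequality holds for $j=0$. Multiplying the conditional probabilities, we obtain $\|y^{T_0}-\bar x\|\le\lambda h$ with probability at least
$$(c_2\lambda^\kappa)^{T_0}(h/\rho_0)^\kappa\ge\frac{(c_2\lambda^\kappa)^{T_0}}{4M}.$$
Such a probe passes (3.1), by Lemma 1(c) and $2R\le\theta^2$.

Thus, whatever happened at earlier probes, probe $t\ge4M$ succeeds with probability at least $c/\sqrt{tM}$. For integers $t\ge8M$, the number $S$ of probes satisfies
$$\mathbb P(S>t)\le\exp\Big(-\frac{c(t-4M)}{\sqrt{tM}}\Big)\le\exp\Big(-\frac c2\sqrt{t/M}\Big).$$
Summing over $t$ gives $\mathbb ES\le CM$.

A probe and its test cost at most $T+1$ evaluations. Here $\mathbb ET=2$, and $T$ is independent of whether that probe is reached. Hence the conditional expected cost of iteration $k$ is at most $1+3\,\mathbb ES\le Cf_k^{-\kappa\gamma}$. Summing over the iterations with $f_k>\epsilon$, as in (3.6), proves the theorem. $\square$

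## 5 Lower complexity bounds

In this section, $\delta\le\alpha$, $1\le\kappa\le m$ and $n>m-\kappa$. The last condition only excludes a surjective $J(x^*)$, for which (A1) holds with $\delta=1$.

A *method* receives $x_0$ and a random seed, chooses evaluation points adaptively, and reports a point $\hat x_N$ after $N$ evaluations. Its rules are measurable. It may know $\delta,\nu,\beta,L,\kappa$, and its computations are otherwise unrestricted.

We hide the zero in nested cubes of $\mathbb R^\kappa$. Let $a_0:=0$ and $R_0:=1$. Given $Q_j:=a_j+[-R_j,R_j]^\kappa$, choose a multiple $M_j$ of $16$ with
$$16\le M_j\le16R_j^{-\gamma/\delta}. \tag{5.1}$$
Divide $Q_j$ into $M_j^\kappa$ equal open cubes, called cells. Select one cell $D_j$, let $a_{j+1}$ be its center, and set $R_{j+1}:=R_j/(2M_j)$. Then
$$Q_{j+1}\subset D_j=a_{j+1}+(-2R_{j+1},2R_{j+1})^\kappa\subset Q_j,$$
and these sets shrink to a point $z^*$.

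Fix a smooth $\chi:\mathbb R^\kappa\to[0,1]$ that equals $1$ on $[-1,1]^\kappa$ and has support in $(-2,2)^\kappa$. Define
$$\varphi_j(z):=\big(R_j^{1/\delta}-R_{j+1}^{1/\delta}\big)\,\chi\Big(\frac{z-a_{j+1}}{R_{j+1}}\Big),\qquad\varphi:=1-\sum_{j\ge0}\varphi_j,\qquad\varphi^{(j)}:=1-\sum_{l<j}\varphi_l.$$
For $x=(v,z)\in\mathbb R^{m-\kappa}\times\mathbb R^\kappa$, let
$$F(x):=(v,\varphi(z),0,\dots,0)\in\mathbb R^n,\qquad x^*:=(0,z^*),\qquad u_i:=(0,a_i).$$
Denote the family of all such mappings by $\mathcal F$. By construction,
$$z\notin D_j\quad\Longrightarrow\quad\varphi=\varphi^{(j)}\text{ near }z\quad\text{and}\quad\|z-z^*\|\ge R_{j+1}. \tag{5.2}$$
The points $u_i$ will be the starting points. They come arbitrarily close to the zero, since $\|u_i-x^*\|\le\sqrt\kappa\,32^{-i}$.

**Lemma 4.** Every $F\in\mathcal F$ has $\Omega=\{x^*\}$ and $\dim\ker J(x^*)=\kappa$. It satisfies Assumption I with $r=1$, $\beta=1/(4\sqrt\kappa)$, and a constant $L$ depending only on $\chi$ and $\nu$.

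*Proof.* By (5.1), $R_{j+1}\ge R_j^{\alpha/\delta}/32$, so $R_j^{1/\delta}\le32^2R_{j+1}^{1+\nu}$. Hence $\|\nabla\varphi_j\|\le CR_{j+1}^\nu$, which is summable, and $\varphi$ is $C^1$. The same inequality shows that the gradients $\nabla\varphi_j$ have a common $\nu$-Hölder modulus.

Each $\nabla\varphi_j$ vanishes outside $D_j\setminus Q_{j+1}$, and these sets are disjoint. Thus at most two terms contribute to $\nabla\varphi(z)-\nabla\varphi(z')$, which proves (A2). We also have $\varphi(z^*)=0$ and $\nabla\varphi(z^*)=0$, so the nullity is $\kappa$.

Outside $D_0$, $\varphi=1$. On $D_j\setminus D_{j+1}$, we have $\varphi(z)\ge R_{j+1}^{1/\delta}$ and $\|z-z^*\|\le3\sqrt\kappa\,R_{j+1}$. Therefore, for every $x$,
$$\min\{1,\|x-x^*\|\}\le\|v\|^\delta+3\sqrt\kappa\,\varphi(z)^\delta\le4\sqrt\kappa\,\|F(x)\|^\delta. \tag{5.3}$$
This proves (A1) and $\Omega=\{x^*\}$. $\square$

**Theorem 3 (Optimality of the rates).** For every method, the following assertions hold.

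**(a)** If $\delta=\alpha$, there is $F\in\mathcal F$ such that, from every starting point $u_i$, almost surely
$$\|\hat x_N-x^*\|\ge32^{-\lceil8(N+1)/16^\kappa\rceil}\qquad\text{for all large }N.$$

**(b)** If $\delta<\alpha$, then for each $i$ and every sufficiently large $N$ there is $F\in\mathcal F$ such that, from $u_i$, with probability at least $\frac12$,
$$\|\hat x_N-x^*\|\ge\tfrac1{256}N^{-\delta/(\kappa\gamma)}. \tag{5.4}$$

**(c)** If $\delta<\alpha$, there is a single $F\in\mathcal F$ such that, from every $u_i$, almost surely (5.4) holds for infinitely many $N$.

*Proof.* We fix the numbers $M_j$ and select the positions of the cells uniformly, independently of one another and of the seed. By Fubini's theorem, and because there are countably many $u_i$, it suffices to prove each probability statement for this random $F$ and a fixed $i$.

For (a), we have $M_j=16$ and $R_j=32^{-j}$. Condition on the seed and on $D_0,\dots,D_{i-1}$, which fixes the starting point. Let $z_1,\dots,z_N$ be the $z$-components of the evaluation points, and let $z_{N+1}$ be that of $\hat x_N$. Put $l:=\lceil8(N+1)/16^\kappa\rceil$. Let $\Lambda_t$ be the number of cells among $D_0,\dots,D_{l-1}$ that contain at least one of $z_1,\dots,z_t$, with $\Lambda_0:=0$.

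We claim that, if $\Lambda_{N+1}=l$, then the sequence $(\Lambda_t)$ determines $D_0,\dots,D_{l-1}$. Suppose that $\Lambda_{t-1}<l$, and that the first $t-1$ answers and the cells $D_j$ with $j<\Lambda_{t-1}$ have been determined. Then $z_t$ is determined. The cells $D_j$ with $\Lambda_{t-1}\le j<\Lambda_t$ contain $z_t$, which identifies them. If $\Lambda_t=l$, we are done. Otherwise $z_t\notin D_{\Lambda_t}$, so (5.2) determines the next answer. The claim follows by induction.

There are $\binom{N+1+l}{l}$ nondecreasing sequences of length $N+1$ in $\{0,\dots,l\}$. Each choice of $D_0,\dots,D_{l-1}$ has conditional probability at most $16^{-\kappa(l-i)}$. Hence
$$\mathbb P(z_{N+1}\in D_{l-1})\le\binom{N+1+l}{l}16^{-\kappa(l-i)}\le16^{\kappa i}\Big(\frac{e(1+16^\kappa/8)}{16^\kappa}\Big)^l\le16^{\kappa i}\Big(\frac{3e}{16}\Big)^l.$$
This is summable in $N$. The Borel–Cantelli lemma and (5.2) prove (a).

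For (b) and (c), let $j\ge i$ and $N\le M_j^\kappa/4$. Condition on the seed and on $D_0,\dots,D_{j-1}$, and run the method for $N$ evaluations with $\varphi^{(j)}$ in place of $\varphi$. This run does not depend on $D_j$. Considering $z$-components, let $\mathcal E_j$ be the event that $D_j$ contains none of its evaluation points and has distance at least $R_j/8$ from its reported point.

The first requirement excludes at most a quarter of the cells. Looking at the first coordinate, the second excludes a fraction of at most $(M_j/8+1)/M_j\le\frac14$. Thus $\mathcal E_j$ has conditional probability at least $\frac12$. On $\mathcal E_j$, the run on $F$ is the same by (5.2), and so
$$\|\hat x_N-x^*\|\ge R_j/8. \tag{5.5}$$
Note also that the largest $M_j$ allowed by (5.1) satisfies $M_j\ge8R_j^{-\gamma/\delta}$, and hence
$$M_j^\kappa/4\ge R_j^{-\kappa\gamma/\delta}. \tag{5.6}$$

To prove (b), let $j$ be the least integer with $32^{j\kappa\gamma/\delta}\ge N$. Then $j\ge i$ for large $N$. Take $M_j$ maximal and all other $M_l$ equal to $16$. We have $R_j=32^{-j}\ge N^{-\delta/(\kappa\gamma)}/32$, and (5.6) gives $N\le M_j^\kappa/4$. So (5.5) implies (5.4).

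To prove (c), take every $M_j$ maximal and define $\mathcal E_j$ with $N=N_j:=M_j^\kappa/4\to\infty$. The event $\mathcal E_j$ is determined by the seed and $D_0,\dots,D_j$. Any $s$ consecutive events therefore all fail with probability at most $2^{-s}$, so almost surely infinitely many occur. On each of them, (5.5) and (5.6) give (5.4) with $N=N_j$. $\square$

By (5.3), these distance bounds also give lower bounds on the residual. Hence the orders $\ln(1/\epsilon)$ and $\epsilon^{-\kappa\gamma}$ in Theorems 1 and 2 cannot be improved.

## 6 Conclusions

Hölder metric subregularity of any order, together with a Hölder continuous Jacobian, suffices for local convergence of an inexact LM method once a probing step is added. The value $\delta=1/(1+\nu)$ separates superlinear from polynomial rates, with linear convergence at the threshold. At and below the threshold, ILMP attains the best possible worst-case rates, and its evaluation bounds depend on the nullity of the Jacobian rather than on the size of the system.

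The results are local, their constants grow quickly with $\kappa$, and we have not tested the method numerically. The only problem parameter it uses is $\nu$. An underestimate of $\nu$ preserves convergence, at the rate corresponding to the smaller value. We do not know whether the optimal rates can be attained when neither $\delta$ nor $\nu$ is known.
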